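# PSEUDOLINEAR *n*-SET FUNCTIONS WITHOUT DERIVATIVES : THE RECTANGLE RULE

Claude

*Autonomous unpublished manuscript*

Continuous $n$-set functions are considered on a weak* open convex family in a finite, atomless, separable measure space. Such a function is shown to have the proportional-function representation of pseudolinearity if and only if it locally obeys one rule: equal values at three vertices of a rectangle of sets force the same value at the fourth. This gives a new test for pseudolinearity of differentiable functions and, for functions defined on all $n$-tuples of sets, an existence theorem for efficient solutions.

## 1. INTRODUCTION AND PRELIMINARIES

In this paper we remove differentiability from the characterization of pseudolinear $n$-set functions. Following the work of Chew and Choo [3] on point functions, Bhatia and Kumar [1, Theorem 2.1] stated that a differentiable $n$-set function $F$ on a convex subfamily $\alpha$ is pseudolinear if and only if either of the following holds for all $R,S\in\alpha$ :

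$$\langle DF_S,I_R-I_S\rangle=0\iff F(R)=F(S),\tag{1.1}$$

$$F(R)=F(S)+p(R,S)\langle DF_S,I_R-I_S\rangle\quad\text{with }p(R,S)>0.\tag{1.2}$$

Both conditions are global, and both presuppose a linear functional at every point. We assume only that $F$ is continuous and that, locally, two disjoint changes of a set which separately preserve the value of $F$ also preserve it together. From this we construct functionals which take the place of $DF_S$ in (1.2), and we show that $F$ has a weak* continuous extension (Theorem 2.1). The resulting class contains functions which no increasing transformation makes differentiable and pseudolinear (Example 2.1).

We work on the weak* open convex families of Definition 1.1, which include the family of all $n$-tuples. Some restriction is unavoidable: Example 2.2 shows that the theorem of [1] is false for arbitrary convex subfamilies.

For point functions, further characterizations are due to Rapcsák [13], Komlósi [10] and Ivanov [9]. They use gradients, subgradients or values along segments, and a family of sets contains no segments. The closest results known to us come from mathematical economics. Einy and Neyman [6] (see also [7]) characterized the monotone functions of a single atomless signed measure by a global ordering condition, assuming uniform continuity in a weak topology. Grant, Kajii and Polak [8] derived an implicit additive representation of preferences over acts from weak decomposability, a global axiom on strict preference. Our rule is the analogue of their axiom for equalities, and is imposed only locally. No inequality or monotonicity is assumed, so the order structure has to be produced in the proof. For ordinary additive representations, the passage from local to global was studied by Chateauneuf and Wakker [2].

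Let $(X,A,\mu)$ be a finite atomless measure space whose $L_1$ is separable. We identify $A^n$ with the $\sigma$-algebra $\mathcal A$ of $\Omega=X\times\{1,\dots,n\}$, modulo null sets, and denote the measure on $\Omega$ again by $\mu$. Thus set operations are componentwise, and $\langle w,I_S\rangle=\sum_i\int_{S_i}w_i\,d\mu$ for $w\in L_1=L_1(\Omega)$. Continuity on $\mathcal A$ refers to the complete metric $\rho(R,S)=\mu(R\Delta S)$, which is equivalent to the metric of [1].

Let $K=\{u\in L_\infty(\Omega):0\le u\le1\}$, with its compact weak* topology. We identify $S$ with $I_S\in K$. An *affine functional* is a map $L(u)=\langle w,u\rangle+c$ with $w\in L_1$. Since $\rho(\cdot,S)$ is the restriction of an affine functional, the two topologies agree on $\mathcal A$. The *reflection at* $S_0$ is the isometry $S\mapsto S\Delta S_0$. It carries affine functionals to affine functionals.

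*Definition 1.1* — A *convex domain* is a family $\alpha=\mathcal A\cap O$, where $O$ is a nonempty, convex, relatively open subset of $K$.

Examples are $A^n$ and any nonempty family defined by finitely many strict affine inequalities. A convex domain is a convex subfamily in the sense of [1], since it contains a tail of each Morris sequence associated with two of its members.

*Definition 1.2* (Corley [4]; Bhatia and Kumar [1]) — $F$ is *differentiable* at $S$ if there is $DF_S\in L_1$ such that
$$F(R)=F(S)+\ell_S(R)+o(\rho(R,S)),\qquad \ell_S(R):=\langle DF_S,I_R-I_S\rangle .$$
A differentiable $F$ is *pseudolinear* on $\alpha$ if, for $R,S\in\alpha$, $F(R)<F(S)$ implies $\ell_S(R)<0$ and $F(R)>F(S)$ implies $\ell_S(R)>0$.

We use Lyapunov's convexity theorem (see Lindenstrauss [11]) in two standard forms. Let a finite list of affine functionals be given.

**(L1)** For each $u\in K$ there is a set at which the listed functionals take the same values as at $u$.

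**(L2)** For $S,R\in\mathcal A$ there is a path $V_\lambda=S\Delta E_\lambda$, $0\le\lambda\le1$, along which the listed functionals are affine in $\lambda$. Here $E_\lambda$ increases from $\emptyset$ to $S\Delta R$ and $\mu(E_\lambda)=\lambda\rho(S,R)$. We call it a *Lyapunov path*.

If a point or a segment lies in $O$, then by compactness the list can be enlarged so that $O$ contains every element of $K$ agreeing on the list with that point, or with a point of that segment. Hence the set in (L1) can be taken in $\alpha$ when $u\in O$, and the path in (L2) can be taken in $\alpha$ when $S,R\in\alpha$. We always do so. In particular, $\alpha$ is connected and dense in $O$.

*Theorem 1.1* (Debreu [5, Theorem 3]) — Let $\varphi$ be a continuous real function on a finite product of connected separable metric spaces, depending on at least three coordinates. Suppose that the sign of $\varphi(y)-\varphi(y')$ is unchanged when coordinates common to $y$ and $y'$ are replaced by other common values. Then some continuous function $\nu(y)=\sum_j\nu_j(y_j)$ orders the product in the same way as $\varphi$. It is unique up to an increasing affine transformation.

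## 2. PSEUDOLINEAR *n*-SET FUNCTIONS

*Definition 2.1* — A *rectangle* consists of four vertices
$$S,\quad S\Delta E,\quad S\Delta G,\quad S\Delta(E\cup G),\qquad E\cap G=\emptyset .$$
A family is *rectangle-closed* if it contains the fourth vertex of a rectangle whenever it contains three. A function obeys the *rectangle rule* on a family if, for each rectangle in that family, equal values at three vertices imply the same value at the fourth.

Any vertex can play the role of $S$, and reflections carry rectangles to rectangles.

*Theorem 2.1* — Let $F$ be a continuous real function on a convex domain $\alpha=\mathcal A\cap O$. The following statements are equivalent :

(a) Each point of $\alpha$ has a neighbourhood on which $F$ obeys the rectangle rule.

(b) For each $S\in\alpha$ there is $g_S\in L_1$ such that, for all $R\in\alpha$,
$$\langle g_S,I_R-I_S\rangle=0\iff F(R)=F(S).$$

(c) There are $g_S\in L_1$ $(S\in\alpha)$ and $p:\alpha\times\alpha\to(0,\infty)$ such that
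$$F(R)=F(S)+p(R,S)\langle g_S,I_R-I_S\rangle\quad\text{for all }R,S\in\alpha .$$

(d) $F$ extends to a weak* continuous function on $O$ which is constant or strictly monotone on each segment.

The proof rests on three lemmas.

*Lemma 2.1* — Let $L,L'$ be affine functionals.

(i) If they vanish at $S$ and have the same sign near $S$ in $\mathcal A$, they have the same sign on $\mathcal A$.

(ii) If $L$ takes both signs on a convex domain $\alpha$, and $L'$ vanishes at the zeros of $L$ in $\alpha$, then $L'=\kappa L$ on $\alpha$ for some constant $\kappa$.

(iii) Let $W_0\in\mathcal A$ and $r>0$. Suppose that $w_U\in L_1(W_0\cup U)$ is given whenever $\mu(U)<r$, and that $w_{U'}$ extends $w_U$ for $U\subset U'$. Then a single $w\in L_1$ extends every $w_U$.

PROOF : For (i), follow a Lyapunov path starting at $S$. For (ii), let $L(R)>0>L(S)$. A Lyapunov path from $S$ to $R$ passes through a common zero, so $L'(R)/L(R)=L'(S)/L(S)$. For (iii), partition $\Omega$ into finitely many sets $U_j$ of measure less than $r$, and put $w=w_{U_j}$ on $U_j$. Both $w_U$ and $w_{U_j}$ extend $w_{U\cap U_j}$, so $w$ extends $w_U$. ∎

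The next lemma describes a single level set.

*Lemma 2.2* — Let $Z\subset\mathcal A$ be closed and rectangle-closed.

(i) If $Z$ has an interior point, then $Z=\mathcal A$.

(ii) If $\mathcal A\setminus Z$ is disconnected, then $Z=\{S:L(S)\in\Gamma\}$, where $L=\langle w,\cdot\rangle+c$ with $\|w\|_1=1$, and $\Gamma$ is $\{0\}$ or $\delta\mathbb Z$ with $\delta>0$.

PROOF : (i) Let $S$ be an interior point. Any $E$ is a finite disjoint union of sets $E_j$ with $S\Delta E_j\in Z$. Induction gives $S\Delta E\in Z$.

(ii) Write $\mathcal A\setminus Z=N\cup P$ with $N,P$ open, disjoint and nonempty. Since $\mathcal A$ is connected, $Z\neq\emptyset$. Call a function *neutral* if it equals $I_{R'}-I_{S'}$ for some $R',S'\in Z$. If also $I_R-I_S=I_{R'}-I_{S'}$, the four sets form a rectangle. Hence
$$I_R-I_S\text{ neutral}\ \Longrightarrow\ (R\in Z\iff S\in Z).\tag{2.1}$$

*Step 1.* We show that, after reflections, there is a set $V$ such that
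$$\emptyset\in N,\qquad V\in P,\qquad I_E\text{ is not neutral if }E\subset V,\ \mu(E)>0.\tag{2.2}$$

Reflect so that $\emptyset\in N$, and take $V_0\in P$. Given $V_j\in P$, consider the sets $E\subset V_j$ for which $I_E$ is neutral and $V_j\setminus E\in P$. Choose one of them, $E_j$, with at least half the supremum of their measures, and put $V_{j+1}=V_j\setminus E_j$. The $E_j$ are disjoint, so $\mu(E_j)\to0$.

Let $V_\infty=\bigcap V_j$. If $V_\infty\in Z$, then $V_\infty\cup E_0\cup\dots\cup E_j\in Z$ for all $j$ by (2.1), and in the limit $V_0\in Z$, which is false. Also $V_\infty\notin N$, because $N$ is open. So $V_\infty\in P$.

Choose $\varepsilon_0>0$ such that $V_\infty\setminus E\in P$ whenever $\mu(E)<\varepsilon_0$. Suppose that $E\subset V_\infty$, $\mu(E)<\varepsilon_0$ and $I_E$ is neutral. Then $V_j\setminus E\in P$ for large $j$, so $\mu(E)\le2\mu(E_j)\to0$ and $E$ is null.

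A Lyapunov path from $\emptyset$ to $V_\infty$ therefore meets $Z$ only finitely often. It thus contains sets $Y\subset Y'$ with $Y\in N$, $Y'\in P$ and $\mu(Y'\setminus Y)<\varepsilon_0$. Reflection at $Y$ gives (2.2) with $V=Y'\setminus Y$.

*Step 2.* Choose $\varepsilon>0$ such that the $\varepsilon$-balls about $\emptyset$ and $V$ lie in $N$ and $P$, respectively. Fix $W_0\subset V$ with $0<\mu(W_0)<\varepsilon/2$. Let $\mu(U)<\varepsilon/2$, put $W=W_0\cup U$, and let $Y_s$ be a Lyapunov path from $\emptyset$ to $V\setminus W$.

For $R\subset W$, the path $R\cup Y_s$ runs from $N$ to $P$. By (2.2) it meets $Z$ at exactly one parameter $s=\varphi(R)$. The function $\varphi$ has a closed graph and values in $[0,1]$, so it is continuous. By (2.1),
$$\varphi(R)=\varphi(R')\iff I_R-I_{R'}\text{ is neutral}\qquad(R,R'\subset W).\tag{2.3}$$
Hence, as $G$ ranges over the subsets of $W\setminus(R\cup R')$, the difference $\varphi(R\cup G)-\varphi(R'\cup G)$ vanishes always or never. These subsets form a connected space, so the sign of the difference does not depend on $G$.

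We now pass to a measure by refining partitions, a device familiar from Wakker and Zank [14]. A finite partition of $W$ represents the space of subsets of $W$ as a product. Fix a partition having three non-null cells inside $W_0$. By (2.2) and (2.3), $\varphi$ depends on every non-null cell inside $W_0$. So Theorem 1.1 applies to this partition and to each finite refinement of it.

Let $\nu$ be the function obtained for the fixed partition, with $\nu(\emptyset)=0$. By uniqueness, $\nu$ is additive over every refinement, and hence finitely additive. Being continuous, it is a signed measure absolutely continuous with respect to $\mu$. Also $\nu(W_0)\ne0$. Let $w_U\in L_1(W)$ be the density of $\nu/\nu(W_0)$. For $R,R'\subset W$, the function $I_R-I_{R'}$ is neutral exactly when $\langle w_U,I_R-I_{R'}\rangle=0$.

Let $U\subset U'$ with $\mu(U')<\varepsilon/2$, and choose $R_0\subset W$ with $\langle w_U,I_{R_0}\rangle=1/2$. On the subsets of $W$, the functionals $\langle w_U,\cdot-I_{R_0}\rangle$ and $\langle w_{U'},\cdot-I_{R_0}\rangle$ have the same zeros. By Lemma 2.1(ii) and the normalization, $w_{U'}$ extends $w_U$. Lemma 2.1(iii) now gives a nonzero $w\in L_1$ such that
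$$I_R-I_S\text{ is neutral}\iff\langle w,I_R-I_S\rangle=0,\qquad\text{provided }\rho(R,S)<\varepsilon/2.\tag{2.4}$$

*Step 3.* After scaling $w$ and reflecting at $\{w<0\}$, we may assume that $w\ge0$ and $\|w\|_1=1$. If $\langle w,I_R\rangle=\langle w,I_S\rangle$, cut a Lyapunov path from $S$ to $R$ into short steps. Then (2.1) and (2.4) show that $R\in Z$ if and only if $S\in Z$. Thus $Z=\{S:\langle w,I_S\rangle\in T\}$ for a nonempty $T\subset[0,1]$.

Now let $Y_a$ be a Lyapunov path from $\emptyset$ to $\Omega$ with $\langle w,I_{Y_a}\rangle=a$. By (2.4), its points in $Z$ are at least $\varepsilon/2$ apart, so $T$ is finite. If $T$ is one point, we are done.

Otherwise choose $a<b$ in $T$ with $\delta=b-a$ least, and put $E=Y_b\setminus Y_a$. Then $I_E$ is neutral. If $b+\delta\le1$, the set $Y_{b+\delta}\setminus E$ has integral $b$ and so lies in $Z$. By (2.1), $b+\delta\in T$. If $a-\delta\ge0$, the set $Y_{a-\delta}\cup E$ shows in the same way that $a-\delta\in T$. Iteration and the minimality of $\delta$ give $T=(a+\delta\mathbb Z)\cap[0,1]$. ∎

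Progressions do occur in Lemma 2.2. To exclude them we use all the levels of $F$ together.

*Lemma 2.3* — Let $F$ be continuous and obey the rectangle rule on all of $\mathcal A$. For each value $t$ of $F$ there is an affine functional $L$ with $\operatorname{sgn}(F-t)=\operatorname{sgn}L$ on $\mathcal A$.

PROOF : We may assume that $F$ is nonconstant and, on passing to $\arctan F$, bounded. For $\inf F<t<\sup F$, Lemma 2.2 gives $\{F=t\}=\{L_t\in\Gamma_t\}$. Call the sets $\{u\in K:L_t(u)=\gamma\}$, $\gamma\in\Gamma_t$, the *sheets* of level $t$. Call the preimages in $K$ of the components of $\mathbb R\setminus\Gamma_t$ its *slabs*.

By (L1), the sets in a sheet are dense in it, and sheets of different levels are disjoint. By connectedness, $F-t$ has a constant nonzero sign on the sets in a slab.

*Step 1 : extension to $K$.* Suppose that $\liminf_{S\to u}F(S)<t<\limsup_{S\to u}F(S)$. Then $u$ lies in no slab of level $t$, so it lies on a sheet. This cannot happen for two values of $t$. Hence $f(u)=\lim_{S\to u}F(S)$ exists for every $u\in K$ and defines a continuous extension of $F$.

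We have $f=t$ on each sheet of level $t$. On each slab, either $f\le t$ throughout or $f\ge t$ throughout. By Lemma 2.2(i),
$$f\text{ is not constant on any nonempty open subset of }K.\tag{2.5}$$

Since $K$ is weak* compact, $f$ has a modulus of continuity $\omega$ for the norm of $L_\infty$. Suppose that $\Gamma_t=\delta\mathbb Z$ with $\delta\le1/2$. The interval $L_t(K)$ has length 1, so for each $u\in K$ there is $v\in K$ with $|L_t(v)-L_t(u)|\ge1/2$. Moving from $u$ towards $v$, we meet a sheet within norm distance $2\delta$. Thus $|f-t|\le\omega(2\delta)$ on $K$. As $f$ is nonconstant, the steps of all the progressions $\Gamma_t$ exceed some $\delta_0>0$.

*Step 2 : limiting strips.* Let $K^\circ$ consist of those $u$ with $\eta\le u\le1-\eta$ for some $\eta>0$. It is convex and dense in $K$. A *strip at* $u\in K^\circ$ is a set
$$\{z\in K:\langle w,z-u\rangle\in I\},$$
where $\|w\|_1=1$ and $I$ is an open interval of length $\delta_0$ whose closure contains 0. A strip at $u$ is open and has $u$ in its closure. We claim that there are strips $B^-(u)$ and $B^+(u)$ at $u$ on which $f\le f(u)$ and $f\ge f(u)$, respectively.

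By symmetry it suffices to find $B^-(u)$. If $f(u)=\max f$, any strip will do. Otherwise take $v\in K^\circ$ with $f(v)>f(u)$, and levels $t_k<f(v)$ decreasing strictly to $f(u)$. Let $w_k$ be the linear part of $L_{t_k}$.

The point $u$ lies in a slab of level $t_k$ on which $f\le t_k$. This slab contains a strip at $u$, given by $w_k$ and an interval $I_k$. It does not contain $v$, so $[u,v]$ meets a sheet $\{M_k=0\}$ at some point $u_k$, where $M_k=L_{t_k}-\gamma_k$. Passing to a subsequence, let $u_k\to u_*\in[u,v]$ in norm. Then $M_k(u_*)\to0$, and $\eta\le u_*\le1-\eta$ for some $\eta>0$.

For $k\ne l$, the compact convex set $(M_k,M_l)(K)\subset\mathbb R^2$ misses the origin. Hence $aM_k+bM_l>0$ on $K$ for some $a,b$ with $\max(|a|,|b|)=1$. Evaluation at $u_*-\eta\operatorname{sgn}(aw_k+bw_l)$ gives
$$\eta\|aw_k+bw_l\|_1\le|M_k(u_*)|+|M_l(u_*)|.$$
Since $\big||a|-|b|\big|\le\|aw_k+bw_l\|_1$, it follows that
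$$\min_\pm\|w_k\pm w_l\|_1\le2\|aw_k+bw_l\|_1\to0\qquad(k,l\to\infty).$$
So $\{w_k\}$ is totally bounded. Along a subsequence, $w_k\to w$ in norm and the endpoints of $I_k$ converge to those of an open interval $I$. If $\langle w,z-u\rangle\in I$, then $f(z)\le t_k$ for all large $k$, and so $f(z)\le f(u)$. This proves the claim.

*Step 3 : behaviour on segments.* Let $u,u'\in K^\circ$ with $f(u)=f(u')$. By (2.5), $B^+(u)\cap B^-(u')=\emptyset$, whence $u'\notin B^+(u)$. Likewise $u'\notin B^-(u)$. Therefore
$$f>f(u)\text{ on }B^+(u)\cap K^\circ,\qquad f<f(u)\text{ on }B^-(u)\cap K^\circ.\tag{2.6}$$
In particular $u$ belongs to neither strip, and we can write
$$B^\pm(u)=\{z\in K:0<\langle w^\pm,z-u\rangle<\delta_0\},\qquad\|w^\pm\|_1=1 .$$
The strips are disjoint, so no $h\in L_\infty$ pairs positively with both $w^+$ and $w^-$. Hence $w^-=-w^+$. Every $z\in K^\circ$ with $\langle w^+,z-u\rangle=0$ then lies in the closure of both strips, and so $f(z)=f(u)$.

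Suppose that $f$ has equal values at the ends of a segment in $K^\circ$. Its restriction to the segment has an extremum at an inner point $u$. By (2.6), the corresponding $w^+$ annihilates the direction of the segment. So $f$ is constant on the segment. The intermediate value theorem now gives, first on $K^\circ$ and then by continuity on $K$,
$$\min\{f(u),f(v)\}\le f\Big(\frac{u+v}2\Big)\le\max\{f(u),f(v)\}.\tag{2.7}$$

*Step 4 : conclusion.* Let $\inf F<t<\sup F$, and suppose that sets $R,S$ lie on consecutive sheets of level $t$. Let $V$ be the midpoint of a Lyapunov path for $L_t$ between them. Define the set $V'$ by $I_V+I_{V'}=I_R+I_S$. Then $V$ and $V'$ lie in the same slab, so (2.7) gives $f((I_V+I_{V'})/2)\ne t$. But (2.7) also gives $f((I_R+I_S)/2)=t$, a contradiction.

Hence there is just one nonempty sheet, say $\{L_t=\gamma\}$. As $F-t$ takes both signs, one of $\pm(L_t-\gamma)$ is the required functional.

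Finally let $t$ be the minimum of $F$; a maximum is treated similarly. Reflect so that $\emptyset\in Z=\{F=t\}$. If $R\in Z$ and $E\subset R$, then (2.7), applied twice at $I_R/2$, shows that $E$ or $R\setminus E$ lies in $Z$. By the rectangle rule, both do. Thus $Z$ is closed under taking subsets, and also under disjoint unions and limits. It therefore consists of all subsets of one set $W$, and we take $L(R)=\mu(R\setminus W)$. ∎

PROOF OF THEOREM 2.1 : (c) ⇒ (b) is immediate. So is (b) ⇒ (a), because for disjoint $E,G$,
$$I_{S\Delta(E\cup G)}-I_S=(I_{S\Delta E}-I_S)+(I_{S\Delta G}-I_S).$$

(a) ⇒ (c) : We first construct the functionals locally. Given $S_*\in\alpha$, choose $\varepsilon>0$ such that the $4\varepsilon$-ball about $S_*$ lies in $\alpha$ and the rule holds on it. Let $\rho(S,S_*)<\varepsilon$, and reflect so that $S=\emptyset$. Lemma 2.3 applies to the subsets of any $W$ with $\mu(W)<3\varepsilon$. It gives a density on $W$ whose integral over each $R\subset W$ has the sign of $F(R)-F(\emptyset)$. There are two cases.

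Suppose that $F(R_1)>F(\emptyset)>F(R_2)$ for some $R_1,R_2$ of measure less than $\varepsilon$. Put $W_0=R_1\cup R_2$. For $\mu(U)<\varepsilon$, let $w_U$ be the density on $W_0\cup U$, normalized to have integral 1 over $R_1$. These densities are consistent by Lemma 2.1(ii).

Otherwise $F(U)\ge F(\emptyset)$, say, whenever $\mu(U)<\varepsilon$. Put $W_0=\emptyset$. The density on $U$ is nonnegative, and we replace it by the indicator $w_U$ of the set where it is positive. These indicators are determined by the signs of $F-F(\emptyset)$, so they too are consistent.

In both cases Lemma 2.1(iii) applies. Undoing the reflection, we obtain an affine functional $L_S$ with
$$\operatorname{sgn}L_S(R)=\operatorname{sgn}(F(R)-F(S))\qquad\text{for }\rho(R,S)<\varepsilon .$$
By Lemma 2.1(i), the function $\sigma_S=\operatorname{sgn}L_S$ on $\mathcal A$ does not depend on the choices made. Each point of $\alpha$ thus has an open neighbourhood, which we call *good*, in which all pairs satisfy
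$$\sigma_S(R)=\operatorname{sgn}(F(R)-F(S)).\tag{2.8}$$
We extend (2.8) to all pairs in $\alpha$ by three claims.

*Claim 1. If $\sigma_S(R)=0$, then $F(R)=F(S)$.*

Take a Lyapunov path for $L_S$ from $S$ to $R$. Subdivide it so that any two consecutive points $V,V'$ share a good neighbourhood. If $\sigma_V=\sigma_S$, then $\sigma_V(V')=0$, so $F(V')=F(V)$. Hence $\sigma_{V'}=\sigma_V$ on that neighbourhood, and everywhere by Lemma 2.1(i). Induction proves the claim.

*Claim 2. For fixed $R\in\alpha$, the families $\{V:\sigma_V(R)=1\}$ and $\{V:\sigma_V(R)=-1\}$ are open.*

Let $L_V(R)>0$. For a partition $\Omega_1,\dots,\Omega_m$ of $\Omega$, let $U^j$ denote the set which agrees with $R$ on $\Omega_j$ and with $U$ elsewhere. By Lyapunov's theorem we can choose cells of equal measure with $L_V(V^j)=L_V(R)/m$. For large $m$ all the $V^j$ lie in a good neighbourhood of $V$, so $F(V^j)>F(V)$. For $U$ near $V$, the sets $U$ and $U^j$ lie in the same neighbourhood, and $F(U^j)>F(U)$. Hence
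$$L_U(R)=\sum_jL_U(U^j)>0 .$$
The other sign is treated in the same way.

*Claim 3. If $\sigma_S(R)=1$, then $F(R)>F(S)$.*

Suppose that $F(R)\le F(S)$. Move $S$ a short way along a Lyapunov path for $L_S$ towards $R$. This increases $F(S)$ and, by Claim 2, preserves $\sigma_S(R)=1$. So we may assume that $F(R)<F(S)$.

Choose a finite list of affine functionals such that $\alpha$ contains the closed family $C$ of all sets agreeing on the list with a point of $[I_S,I_R]$. Put
$$C'=\{V\in C:F(V)\ge F(S),\ \sigma_V(R)=1\}.$$
This family contains $S$. It is closed, since at a limit point Claim 1 excludes $\sigma_V(R)=0$ and Claim 2 excludes $\sigma_V(R)=-1$.

Order $C'$ by inclusion of the sets $V\Delta R$. The essential intersection of a chain is the limit of a decreasing sequence from the chain. So Zorn's lemma gives a minimal $V\in C'$, and $V\neq R$ because $F(V)>F(R)$.

Take a Lyapunov path from $V$ to $R$ for the list and for $L_V$. It stays in $C$. For small $\lambda>0$ we have $F(V_\lambda)>F(V)$, and $\sigma_{V_\lambda}(R)=1$ by Claim 2. This contradicts minimality and proves the claim.

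Claim 3 applies to $-F$ as well. Hence (2.8) holds for all $R,S\in\alpha$. Let $g_S$ be the linear part of $L_S$. Put $p(R,S)=(F(R)-F(S))/L_S(R)$ if $L_S(R)\ne0$, and $p(R,S)=1$ otherwise. This gives (c).

(c) ⇒ (d) : For each $t$ in the interval $J=F(\alpha)$, choose an affine functional $L_t$ with $\operatorname{sgn}L_t=\operatorname{sgn}(F-t)$ on $\alpha$. By (L1),
$$z\in O,\quad s<t,\quad L_t(z)\ge0\ \Longrightarrow\ L_s(z)>0.\tag{2.9}$$
Fix $u\in O$. We show that $L_t(u)=0$ for some $t$. If not, $J$ is the union of the sets $J_\pm=\{t:\pm L_t(u)>0\}$, and $J_+$ lies to the left of $J_-$.

We first prove that, for any finite list of affine functionals, some $S\in\alpha$ agrees with $u$ on the list and satisfies
$$F(S)\le s\quad\text{for all }s\in J_-.\tag{2.10}$$
The argument is modelled on Lindenstrauss [11]. Enlarge the list so that the set $Q$ of all $z\in K$ agreeing with $u$ on it lies in $O$. Put
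$$Q'=\{z\in Q:L_s(z)\le0\text{ for all }s\in J_-\}.$$
Then $Q'$ is compact, convex and contains $u$. By (2.9), $Q\setminus Q'$ is a nested union of convex sets, so it is convex.

Let $z$ be an extreme point of $Q'$, and suppose that it is not an indicator. Then $\eta\le z\le1-\eta$ on a set of positive measure, for some $\eta>0$. This set supports a two-dimensional space of bounded functions annihilated by the linear parts of the listed functionals. For $h$ on a small circle about 0 in that space, $z\pm h\in Q$, and at least one of $z\pm h$ lies in $Q'$. So the closed sets $\{h:z+h\in Q'\}$ and $\{h:z-h\in Q'\}$ cover the circle. They are negatives of each other, hence both nonempty, and by connectedness they meet. This contradicts extremality. Thus $z$ is a set, and it satisfies (2.10).

If $J_+$ were empty, (2.10) would show that $J$ has a least element $t$. Then $L_t(u)<0$ and (L1) would give a set in $\alpha$ with $F<t$, which is impossible. By symmetry, $J_-$ is nonempty too.

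Let $t\in J$ be the point dividing $J_+$ from $J_-$. Replacing $F$ by $-F$ if necessary, assume that $t\in J_+$. Include $L_t$ in the list. The resulting $S$ has $F(S)>t$, whereas (2.10) gives $F(S)\le\inf J_-=t$, a contradiction.

So $L_t(u)=0$ for some $t$, which we denote by $f(u)$. By (2.9) it is unique, and
$$\operatorname{sgn}(f(u)-s)=\operatorname{sgn}L_s(u)\qquad(u\in O,\ s\in J).\tag{2.11}$$
Hence $f$ is weak* continuous and extends $F$. If $f$ takes the value $t$ twice on a segment, then $L_t$ vanishes on that segment, and $f$ is constant there. Otherwise $f$ is injective on the segment, and so strictly monotone.

(d) ⇒ (a) : Let $F=t$ at $S$, $S\Delta E$ and $S\Delta G$. The extension equals $t$ at the midpoint of the diagonal from $S\Delta E$ to $S\Delta G$. This is also the midpoint of the other diagonal, which starts at $S$. So the extension is constant on that diagonal as well. ∎

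For differentiable functions, it remains to decide when $g_S$ can be taken to be the derivative.

*Theorem 2.2* — A nonconstant differentiable function $F$ on a convex domain $\alpha$ is pseudolinear if and only if

(i) $F$ obeys the rectangle rule near each point,

(ii) $DF_S\ne0$ for all $S\in\alpha$, and

(iii) at each global minimizer or maximizer $S$ of $F$ on $\alpha$, $\ell_S(R)=0$ implies $F(R)=F(S)$ for $R\in\alpha$.

In that case (1.1) and (1.2) hold.

PROOF : Let $F$ be pseudolinear. Suppose that $F(R)=F(S)$ and $c=\ell_S(R)>0$. On Lyapunov paths for $\ell_S$ from $S$ to $R$ we have $F(V_\lambda)=F(S)+c\lambda+o(\lambda)$, uniformly in the path. Fix $\lambda>0$ such that $F(V_\lambda)>F(S)+c\lambda/2$ on every such path. Then choose $V\in\alpha$ with $F(S)<F(V)<F(S)+c\lambda/2$.

By pseudolinearity, $\ell_V(S)<0$ and $\ell_V(R)<0$. On a Lyapunov path for both $\ell_S$ and $\ell_V$ we get $\ell_V(V_\lambda)<0$ and $F(V_\lambda)>F(V)$, a contradiction. The case $c<0$ is symmetric. Hence $\ell_S(R)$ always has the sign of $F(R)-F(S)$. This gives (1.1), (1.2) and (i)–(iii).

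Conversely, assume (i)–(iii). As $F$ is continuous, Theorem 2.1(c) provides $L_S=\langle g_S,\cdot-I_S\rangle$. Along a Lyapunov path for $L_S$ and $\ell_S$ from $S$ to $R$, the quantity
$$F(V_\lambda)-F(S)=\lambda\ell_S(R)+o(\lambda)$$
has the sign of $L_S(R)$. So $\ell_S(R)$ is zero or has the sign of $L_S(R)$.

It remains to show that $\ell_S(R)=0$ implies $L_S(R)=0$. If $S$ is a global minimizer or maximizer, this is (iii). Otherwise $L_S$ takes both signs, and $\ell_S=\kappa L_S$ on $\alpha$ by Lemma 2.1(ii). Here $\kappa\ne0$, by (ii) and Lemma 2.1(i). ∎

*Remark 2.1* : For nonconstant $F$, (1.1) implies (i)–(iii). So Theorem 2.2 contains the theorem of [1] on convex domains.

Neither (ii) nor (iii) can be omitted. Let $X=[0,1]$ with Lebesgue measure. For $n=1$, the function $(\mu(S)-\frac12)^3$ violates only (ii). For $n=2$, put $x=\mu(S_1)$, $y=\mu(S_2)$ and $\tau=(x+\sqrt{x^2+4y})/2$. Then $F=\tau^2=y+x\tau$ is differentiable, with a positive partial derivative in $y$. Its level sets are $\{tx+y=t^2\}$, $t>0$, and the single point $(\emptyset,\emptyset)$. It violates only (iii), at that point.

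*Remark 2.2* : Theorem 2.1 needs continuity and the absence of atoms. On $[0,1]$, a non-monotone injective function of $\mu(S)$ satisfies (b) but not (c). On a two-point space every injective set function obeys the rectangle rule, but (c) fails if the two singletons have the two largest values.

*Example 2.1* — Let $X=[0,1]$ and $n=1$. Let $F(S)$ be the unique $t$ with $\mu(S\cap[t,1])=t$, a continuous form of the Hirsch index. Then $F$ is 1-Lipschitz and satisfies (c) with $g_S=I_{[F(S),1]}$.

Suppose that $\psi\circ F$ is differentiable and pseudolinear for some strictly increasing $\psi$. By Theorem 2.2 and Lemma 2.1(ii), its derivatives at $S=[\frac14,\frac12]$ and $S'=[\frac34,1]$ are $\kappa I_{[1/4,1]}$ and $\kappa'I_{[1/4,1]}$, with $\kappa,\kappa'>0$. For small $s>0$,
$$F([\tfrac14,\tfrac12+s])=\tfrac14+\tfrac s2,\qquad F([\tfrac14,\tfrac12-s])=\tfrac14-s,\qquad F([\tfrac34\mp s,1])=\tfrac14\pm s .$$
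So the right and left derivatives of $\psi$ at $\frac14$ are $2\kappa$ and $\kappa$, and both also equal $\kappa'$. This is impossible.

*Example 2.2* — Let $X=[0,1]$, $n=1$, and let $\alpha$ consist of the sets of rational measure. This is a convex subfamily in the sense of [1]. Indeed, the terms of a Morris sequence [12] for $S,R\in\alpha$ can be given rational measure by changes inside $S\Delta R$ whose measure tends to zero.

Put $F(S)=(\mu(S)-1/\sqrt2)^2$. On $\alpha$, each side of (1.1) is equivalent to $\mu(R)=\mu(S)$, so (1.1) holds. But if $\mu(S)=0.7$, then $F(X)>F(S)$ and $\ell_S(X)<0$. Hence $F$ is not pseudolinear, contrary to [1, Theorem 2.1].

Nor does (c) hold with any other $g_S$. The functional $\langle g_S,\cdot-I_S\rangle$ would be positive at $\emptyset$ and at $X$. By (L2) it would be positive at some set of measure $0.71$, where $F<F(S)$.

*Remark 2.3* : The implication from (1.1) to (1.2) is valid on every *closed* convex subfamily $\alpha$. Suppose that $\ell_S>c>0$ at two members of $\alpha$. A late term of a Morris sequence with $\lambda=\frac12$ also has $\ell_S>c$, and its distance from each of them is at most two thirds of their distance. Repeated bisection and completeness give a path in $\alpha$ between them on which $\ell_S\ge c$. So $\{R\in\alpha:\ell_S(R)>0\}$ is connected. By (1.1), $F-F(S)$ has no zero there. If this family contains a set $R$, then $F-F(S)$ is positive at late terms of a Morris sequence from $S$ towards $R$ with small $\lambda$, and hence on the whole family. The other sign is similar.

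## 3. OPTIMIZATION PROBLEM CONTAINING *n*-SET PSEUDOLINEAR FUNCTIONS

In this section we consider the multiobjective problem of [1], on the whole of $A^n$ :

(P) Minimize $[F_1(S),\dots,F_k(S)]$ subject to $H_j(S)\le0$, $j=1,\dots,m$, $S\in A^n$.

*Definition 3.1* — A feasible $S^*$ is *efficient* if no feasible $S$ satisfies $F_i(S)\le F_i(S^*)$ for all $i$, with strict inequality for some $i$.

The strong duality theorem of [1] starts from an efficient solution. Since $A^n$ is not compact, continuity does not provide one. For instance, on $[0,1]$ the function
$$F(S)=\int_0^1\big(\mu(S\cap[0,x])-x/2\big)^2dx$$
has infimum 0 and does not attain it. The rectangle rule removes this difficulty.

*Theorem 3.1* (*Existence*) — Let all the $F_i$ and $H_j$ be continuous on $A^n$ and obey the rectangle rule near each point. Then the range of $(F_1,\dots,F_k,H_1,\dots,H_m)$ is compact. For each feasible $S$ there is an efficient $S^*$ with $F_i(S^*)\le F_i(S)$ for all $i$. In particular, this holds when all the functions are pseudolinear on $A^n$.

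PROOF : By Theorem 2.1(d), each function has a weak* continuous extension to $K$. Let $u\in K$. By (2.11), the level set through $u$ of each extension is the zero set of one affine functional. Applying (L1) to these $k+m$ functionals gives a set at which all the extensions take the same values as at $u$. So the range on $A^n$ equals the range on $K$, which is compact.

Given a feasible $S$, we can therefore minimize $\sum_iF_i(R)$ over the feasible $R$ with $F_i(R)\le F_i(S)$ for all $i$. Any minimizer is efficient. The last assertion follows from Theorem 2.2. ∎
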